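# The Third-Order Term for the AWGN Channel Under a Running Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive white Gaussian noise channel when every prefix of every codeword must satisfy the power constraint. For fixed signal-to-noise ratio $P$ and fixed average error probability, we show that the third-order term in the normal approximation is $(\frac12-\kappa(P))\log n+o(\log n)$. The function $\kappa$ is given by a Gaussian variational formula and increases continuously from $0$ to $1$. Thus the $\frac12\log n$ term of Tan and Tomamichel is unattainable under this constraint at every $P$, and the coefficient takes every value in $(-\frac12,\frac12)$. If prefixes may exceed their energy budget by $b$, the coefficient $\frac12$ is recovered if and only if $b\ge n^{1/2-o(1)}$.

## I. Introduction

Consider $n$ uses of the additive white Gaussian noise (AWGN) channel $W$ with signal-to-noise ratio (SNR) $P$. Let $M^*(W^n,\varepsilon,P)$ be the largest size of a code with average error probability at most $\varepsilon$ and codeword energies at most $nP$. The first two terms of $\log M^*$ are governed by the capacity and the dispersion [1]–[3],
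$$\mathsf C(P)=\frac12\log(1+P),\qquad \mathsf V(P)=\frac{P(P+2)}{2(1+P)^2}.$$
Polyanskiy, Poor and Verdú [3] bounded the third term from above, and Tan and Tomamichel [4] matched their bound:
$$\log M^*(W^n,\varepsilon,P)=n\mathsf C(P)+\sqrt{n\mathsf V(P)}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1).\tag{1}$$
Later work has narrowed the $O(1)$ term [5], [6].

The codewords in [4] are uniform on the power sphere. Such a codeword meets its budget at time $n$, but on the way it typically spends order $\sqrt n$ units of energy ahead of schedule. A transmitter that receives $P$ units per channel use, and can store energy but not borrow it, needs the *running power constraint*
$$x_1^2+\dots+x_k^2\le kP\qquad\text{for all }k\le n.\tag{2}$$
We ask whether (1) can be strengthened to hold for such codes.

Constraint (2) is the constant-arrival case of the energy-harvesting channel with an unlimited battery, whose capacity Ozel and Ulukus [7] showed to be $\mathsf C(P)$. For i.i.d. arrivals, Fong, Tan and Yang [8] achieved a backoff of $O(\sqrt{n\log n})$ from $n\mathsf C(P)$. Shenoy and Sharma [9] and Fong, Tan and Özgür [10] reduced it to $O(\sqrt n)$. Jog and Anantharam [11] studied capacity with constant arrivals and a finite battery. These results do not resolve terms of order $\log n$.

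Known tools do give a window for the third-order term. By the cycle lemma [12, Ch. XII], a uniform point on the power sphere satisfies (2) with probability $1/n$. Conditioning the ensemble of [4] on (2) therefore costs at most $\log n$. With the converse in (1), this gives
$$-\tfrac12\log n+O(1)\ \le\ \text{third-order term under (2)}\ \le\ \tfrac12\log n+O(1).\tag{3}$$

In this paper we determine the coefficient of $\log n$ and show that neither end of (3) is tight at any SNR. The converse uses an auxiliary output distribution that tests the received energy on a geometric sequence of time scales, at both ends of the block. The matching code shapes the transmitted energy on the same scales.

## II. Problem Setup and Definitions

Logarithms are natural, $\log^+=\max\{0,\log\}$, and $\phi,\Phi$ are the standard normal density and distribution function. The symbols $Z$ and $\mathbf Z$ denote standard Gaussian variables and vectors, independent of whatever they are added to. The channel is $\mathbf Y=\mathbf x+\mathbf Z$.

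For a *tolerance* $b\ge0$, let $M^*(W^n,\varepsilon,P,b)$ be the largest size of a code with average error probability at most $\varepsilon$ whose codewords satisfy
$$\|\mathbf x\|^2\le nP\quad\text{and}\quad e_k:=b+kP-\sum_{i\le k}x_i^2\ge0\quad(0\le k\le n).\tag{4}$$
We call $e_k$ the *reserve* at time $k$. The case $b=0$ is (2), and the case $b\ge nP$ is the setting of (1).

Put
$$\rho=\frac{P}{1+P},\qquad \sigma=\sqrt{1-\rho^2}=\frac{\sqrt{1+2P}}{1+P}.\tag{5}$$
For a random vector $\mathbf V$, let $D(\mathbf V)$ be the relative entropy of its law with respect to the standard Gaussian law. Let $\mathcal U_N(K)$ be the set of $\mathbf u\in\mathbb R^N$ with $u_1+\dots+u_k\ge-K$ for all $k\le N$. Define
$$d_N(K)=\inf\big\{D(\mathbf U+\sigma\mathbf Z):\ \mathbf U\in\mathcal U_N(K)\text{ almost surely}\big\},\qquad d_N=d_N(0).\tag{6}$$
Thus $d_N$ measures how well a nonnegative path, observed in noise, can imitate a Gaussian random walk.

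## III. Main Results and Remarks

**Theorem 1.** *For every $P\in(0,\infty)$, the limit*
$$\kappa(P)=\lim_{N\to\infty}\frac{2d_N}{\log N}\tag{7}$$
*exists. For fixed $P$ and $0<\varepsilon<1$, uniformly in $b\ge0$,*
$$\log M^*(W^n,\varepsilon,P,b)=n\mathsf C(P)+\sqrt{n\mathsf V(P)}\,\Phi^{-1}(\varepsilon)+\frac12\log n-\kappa(P)\log^+\frac{n}{1+b^2}+o(\log n).\tag{8}$$

**Theorem 2.** *The function $\kappa$ is continuous and strictly increasing, and maps $(0,\infty)$ onto $(0,1)$. For every $P$,*
$$\rho^4/4000\le\kappa(P)\le\rho^2.\tag{9}$$
*Moreover,*
$$\kappa(P)=O\big(P^4\log^2(1/P)\big)\ \text{ as }P\to0,\qquad 1-\kappa(P)=\Theta(P^{-1/2})\ \text{ as }P\to\infty.\tag{10}$$

Theorem 1 is proved in Section IV and Theorem 2 in Appendix B. Some remarks come first.

1. Under (2), the coefficient of $\log n$ is $\frac12-\kappa(P)$. It vanishes at exactly one SNR, which is at least $1+\sqrt2$ by (9). Above that SNR, the two-term normal approximation overestimates $\log M^*$ for all large $n$.

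2. For $b=n^\alpha$ with $0\le\alpha\le\frac12$, the coefficient is $\frac12-(1-2\alpha)\kappa(P)$. The overspending of order $\sqrt n$ in [4] therefore cannot be reduced by any power of $n$ without a third-order loss.

3. The proof explains the logarithm as follows. Under the capacity-achieving output distribution, the centered cumulative output energy is a random walk. Under (2) it is, up to sign, a nonnegative path plus noise, and the noise supplies a fraction $\sigma^2$ of the walk's variance. This mismatch costs a constant per time scale. More noise hides it better, so the constant depends on $P$.

4. Several ingredients come from earlier work. The $\frac12\log n$ gain in the direct part rests on an estimate from [4], restated as Lemma 6. Mixtures of spherical distributions were used by Mahmood and Wagner [13] for mean and variance constraints. Perturbed auxiliary output distributions are used in [5], [6], [14] to study the constant term. Lemma 5 adapts the classical optimality condition for capacity [15].

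5. The remainder in (8) is $o(\log n)$, where (1) has $O(1)$, and we have no closed form for $\kappa$. The converse also applies to maximal error probability, but the direct part is proved only for average error probability.

## IV. Proof of Theorem 1

Write $A_n=n\mathsf C(P)+\sqrt{n\mathsf V(P)}\Phi^{-1}(\varepsilon)+\frac12\log n$. By (1) and monotonicity in $b$, we may assume $b\le\sqrt n$.

Fix an integer $N\ge9$. In this section, constants in $O(\cdot)$ depend only on $P$ and $\varepsilon$, and those in $O_N(\cdot)$ may also depend on $N$. We prove the two-sided estimate
$$\log M^*(W^n,\varepsilon,P,b)=A_n-\frac{2d_N+O(\sqrt{\log N})}{\log N}\log\frac n{1+b^2}+O_N(\sqrt{\log n}).\tag{11}$$
This suffices. For $b=0$, it shows that every limit point of $(A_n-\log M^*)/\log n$ lies within $O(1/\sqrt{\log N})$ of $2d_N/\log N$, for every $N$. Hence the limit (7) exists. Then (8) follows by letting $n\to\infty$ and afterwards $N\to\infty$.

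Throughout, $\ell_*$ is a sufficiently large integer depending on $N$ and $P$.

### A. Properties Of The Variational Problem

If $D(\mathbf V)<\infty$, then $D(\mathbf V)=\frac12\mathbb E\|\mathbf V\|^2-h(\mathbf V)+\text{const}$, where $h$ is differential entropy. Hence, for a fixed vector $\mathbf a$,
$$D(\mathbf V+\mathbf a)=D(\mathbf V)+\langle\mathbf a,\mathbb E\mathbf V\rangle+\tfrac12\|\mathbf a\|^2,\qquad\|\mathbb E\mathbf V\|^2\le2D(\mathbf V).\tag{12}$$
For independent $\mathbf V,\mathbf V'$ and $\theta\in[0,1]$, the entropy power inequality [16] states that $h(\sqrt\theta\mathbf V+\sqrt{1-\theta}\mathbf V')\ge\theta h(\mathbf V)+(1-\theta)h(\mathbf V')$. Bounding the cross term in the second moment by (12) gives
$$\sqrt{D(\sqrt\theta\,\mathbf V+\sqrt{1-\theta}\,\mathbf V')}\le\sqrt{\theta D(\mathbf V)}+\sqrt{(1-\theta)D(\mathbf V')}.\tag{13}$$

By Sparre Andersen's theorem [12, Ch. XII], $\Pr(\mathbf Z\in\mathcal U_N(0))=\binom{2N}N4^{-N}\ge1/(2\sqrt N)$. Let $\mathbf G$ have the law of $\mathbf Z$ conditioned on this event. Taking $\mathbf U=\rho\mathbf G$ and using (13),
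$$D(\mathbf G)\le\log(2\sqrt N),\qquad d_N\le\rho^2\log(2\sqrt N).\tag{14}$$

Next, an offset $K\ge1$ has only a logarithmic effect:
$$d_N(K)\le d_N\le d_N(K)+\log K+O(1).\tag{15}$$
To see this, put $m=\lceil K^2/\rho^2\rceil$. Condition a standard Gaussian vector in $\mathbb R^m$ to have nonnegative partial sums and total at least $\sqrt m$. Both events are increasing, so by Harris's inequality their intersection has probability at least $\Phi(-1)/(2\sqrt m)$. Place $\rho$ times this vector in front of an independent $\mathbf U\in\mathcal U_N(K)$ and keep the first $N$ coordinates. The result lies in $\mathcal U_N(0)$, and data processing gives (15).

Finally, the infimum in (6) may be restricted to bounded $\mathbf U$. If $\mathbf U'$ is $\mathbf U$ conditioned on an event of probability $p$, then $pD(\mathbf U'+\sigma\mathbf Z)\le D(\mathbf U+\sigma\mathbf Z)+h_2(p)$, where $h_2$ is binary entropy. Apply this to $\{\|\mathbf U\|\le R\}$ and let $R\to\infty$.

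### B. Block Energies

Let $Q=\mathcal N(0,1+P)$. On any set of $\ell$ coordinates, write $\imath(\mathbf x;\mathbf y)=\log\big(W^\ell(\mathbf y|\mathbf x)/Q^\ell(\mathbf y)\big)$. With $c=\sqrt2(1+P)$, define
$$u(\mathbf x)=\frac{\ell P-\|\mathbf x\|^2}{c\sqrt\ell},\qquad v(\mathbf y)=\frac{\ell(1+P)-\|\mathbf y\|^2}{c\sqrt\ell}.$$
Crossing a block of length $\ell$ from left to right adds $c\sqrt\ell\,u(\mathbf x)$ to the reserve. The law of $v(\mathbf x+\mathbf Z)$ depends only on $\ell$ and $u=u(\mathbf x)$, and
$$\mathbb E\,v(\mathbf x+\mathbf Z)=u,\qquad\operatorname{Var}v(\mathbf x+\mathbf Z)=\sigma^2-\frac{4u}{c\sqrt\ell}.\tag{16}$$
Let $p_{\ell,u}$ be its density, and let $q_\ell$ be the density of $v$ under $Q^\ell$. The following lemma is proved in Appendix A.

**Lemma 3.** *Fix $R<\infty$.*

*(a) If $\mathbf X$ is uniform on the sphere $\{u(\mathbf x)=u\}$, then $\mathbb Ee^{\imath(\mathbf X;\mathbf y)}=p_{\ell,u}(v(\mathbf y))/q_\ell(v(\mathbf y))$ for $\mathbf y\ne\mathbf 0$.*

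*(b) As $\ell\to\infty$, $q_\ell(v)\to\phi(v)$ and $p_{\ell,u}(v)\to\sigma^{-1}\phi((v-u)/\sigma)$, uniformly in $v\in\mathbb R$ and $|u|\le R$.*

*(c) Let $H_\ell(v)=\log\big(1+\sup_{|u|\le R}p_{\ell,u}(v)/q_\ell(v)\big)$. Then $\mathbb E[H_\ell(v(\mathbf x+\mathbf Z))^2]$ is bounded uniformly over large $\ell$ and $|u(\mathbf x)|\le R$.*

### C. Perturbing The Information Density

Both directions of the proof subtract a correction $F$ from $\imath$. We cannot discard the event that $F$ is atypical, since changing $\varepsilon$ by $\delta$ changes $A_n$ by order $\delta\sqrt n$. The next lemma shows that it is enough to know the mean and variance of $F$. Put $\lambda=1/(2(1+P))$.

**Lemma 4.** *Let $\mathbf X$ be an input with $\|\mathbf X\|^2=nP-s$ for a constant $s\ge0$, and let $\mathcal A$ be a set of at least $n/4$ coordinates. Let $F$ be a square-integrable function of the outputs outside $\mathcal A$ and of independent auxiliary randomness. Define*
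$$t_\pm=n\mathsf C(P)-\lambda s-\mathbb EF+\sqrt{n\mathsf V(P)-4\lambda^2s}\;\Phi^{-1}(\varepsilon)\pm\beta\big(1+\sqrt{\operatorname{Var}F}\big).$$
*If $\beta$ and $n$ are large enough in terms of $P$ and $\varepsilon$, then $\imath=\imath(\mathbf X;\mathbf Y)$ satisfies*
$$\Pr(\imath-F\le t_-)<\varepsilon-n^{-1/2},\qquad\Pr(\imath-F\le t_+)>\varepsilon+n^{-1/2}.$$

*Proof.* We have $\imath=n\mathsf C(P)+\lambda(\|\mathbf X\|^2+2\langle\mathbf X,\mathbf Z\rangle-P\|\mathbf Z\|^2)$. Its mean is $n\mathsf C(P)-\lambda s$, and its variance is $\nu=n\mathsf V(P)-4\lambda^2s\in[n\rho^2/2,\,n]$.

Given $\mathbf X$, rotate the input on any set of at least $n/4$ coordinates to a constant vector. The contribution of that set to $\imath$ becomes an i.i.d. sum, whose terms have variance bounded below and bounded third absolute moment. By the Berry–Esseen theorem [12, Ch. XVI], its distribution function is within $O(n^{-1/2})$ of the Gaussian one.

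Now condition on everything except the noise in $\mathcal A$. The events $\{\imath-F\le t\}$ and $\{\imath-\mathbb EF\le t\}$ differ only if the contribution of $\mathcal A$ falls in a fixed interval of length $|F-\mathbb EF|$. This has conditional probability $O((1+|F-\mathbb EF|)/\sqrt n)$. With $\tau=1+\sqrt{\operatorname{Var}F}$, we obtain
$$\Pr(\imath-F\le t_\pm)=\Phi\big(\Phi^{-1}(\varepsilon)\pm\beta\tau/\sqrt\nu\big)+O(\tau/\sqrt n).$$
The first term differs from $\varepsilon$ by at least a constant times $\min\{1,\beta\tau/\sqrt n\}$. For large $\beta$, this proves the claim when $\tau\le c_0\sqrt n$, where $c_0>0$ is a small constant. If $\tau>c_0\sqrt n$, then $\sqrt\nu$ and the standard deviation of $\imath-F$ are both $O(\tau)$, and Chebyshev's inequality proves the claim. ∎

### D. Converse: A Test Function

Put $K=\log N$ and $d=d_N(K)$. By (14) and (15), $d\le K$ and $d\ge d_N-O(\sqrt{\log N})$.

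**Lemma 5.** *There is a continuous $f:\mathbb R^N\to[0,\infty)$ with a finite limit at infinity such that $\mathbb Ee^{f(\mathbf Z)}\le3$ and*
$$\mathbb Ef(\mathbf u+\sigma\mathbf Z)\ge d-a\qquad\text{whenever }a\ge0\text{ and }\mathbf u\in\mathcal U_N(a).\tag{17}$$

*Proof.* Choose $R$ with $\Pr(\|\mathbf Z\|>R/4)\le\min\{e^{-2d},\frac12\}$. Minimize $D(\mathbf U+\sigma\mathbf Z)$ over laws on the compact set $\mathcal K=\{\mathbf u\in\mathcal U_N(K):\|\mathbf u\|\le R\}$. By lower semicontinuity the minimum $D^*\ge d$ is attained. Let $\psi$ be the density of the optimal $\mathbf U+\sigma\mathbf Z$ relative to the standard Gaussian law. It is continuous, and it vanishes at infinity because $\sigma<1$.

For $\mathbf u\in\mathcal K$, let $\psi_{\mathbf u}$ be the relative density of $\mathbf u+\sigma\mathbf Z$, and put $\psi_t=(1-t)\psi+t\psi_{\mathbf u}$. Minimality and Gibbs' inequality give
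$$D^*\le\mathbb E[(\psi_t\log\psi_t)(\mathbf Z)]\le(1-t)D^*+t\,\mathbb E\log\psi_t(\mathbf u+\sigma\mathbf Z).$$
Since $\psi_{\mathbf u}$ is bounded, $\psi_t\le1+\psi$ for small $t>0$. Therefore $\mathbb E\log(1+\psi(\mathbf u+\sigma\mathbf Z))\ge d$ on $\mathcal K$.

Let $\chi:\mathbb R^N\to[0,1]$ be continuous, equal to $0$ for $\|\mathbf v\|\le R/4$ and to $1$ for $\|\mathbf v\|\ge R/2$. Set $f=\log(1+\psi+e^{2d}\chi)$. Then $\mathbb Ee^{f(\mathbf Z)}\le3$. If $\|\mathbf u\|>R$, then $f(\mathbf u+\sigma\mathbf Z)\ge2d$ with probability at least $\frac12$. Hence $\mathbb Ef(\mathbf u+\sigma\mathbf Z)\ge d$ on all of $\mathcal U_N(K)$, which gives (17) for $a\le K$. For $a>K$, the right side of (17) is negative. ∎

### E. Converse: The Auxiliary Output Distribution

Let $\ell_0=\max\{\ell_*,\lceil b^2\rceil\}$ and $\ell_j=N^j\ell_0$. Starting at the left end of the codeword, lay out *epochs* $j=0,\dots,J-1$, where epoch $j$ consists of $N$ blocks of length $\ell_j$. Take $J\ge0$ maximal subject to a total length of at most $n/4$. Then
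$$J=\frac{1}{\log N}\log\frac n{1+b^2}+O_N(1).\tag{18}$$
Lay out the mirror image at the right end. There we read blocks from right to left and reverse the signs of $u$ and $v$. The following definitions apply to either end.

Fix $\mathbf x$ satisfying (4), and put $s=nP-\|\mathbf x\|^2$. Let $\mathbf u_j,\mathbf v_j\in\mathbb R^N$ list the values of $u$ and $v$ on the blocks of epoch $j$. Let $\bar u_j,\bar v_j$ be their coordinate sums divided by $\sqrt N$; these are the values of $u$ and $v$ on the whole epoch. Let $c\sqrt{\ell_j}\,a_j$ be the reserve after $j$ epochs have been crossed. By (4),
$$a_j\ge0,\qquad\mathbf u_j\in\mathcal U_N(a_j),\qquad a_{j+1}=a_j/\sqrt N+\bar u_j.\tag{19}$$
At the left end $a_0\le1$. At the right end $a_0\le1+s/(c\sqrt{\ell_*})$, because $e_n=b+s$.

Put $\eta=1/\sqrt{\log N}$ and define
$$F_j=(1-\eta)f(\mathbf v_j)+3\bar v_j-\Gamma,\qquad\Gamma=1+\log3+\frac9{2\eta}.$$
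The linear term penalizes a codeword that evades $f$ by building up a large reserve. By Hölder's inequality,
$$\mathbb E_Qe^{F_j+\Gamma}\le\big(\mathbb E_Qe^{f(\mathbf v_j)}\big)^{1-\eta}\big(\mathbb E_Qe^{3\bar v_j/\eta}\big)^\eta.$$
As $\ell_j\to\infty$, the central limit theorem and the chi-square moment generating function show that the right side has a limit of at most $3e^{9/(2\eta)}$. So $\mathbb E_Qe^{F_j}\le1$ when $\ell_*$ is large. Let $F$ be the sum of the $F_j$ over all $2J$ epochs. The measure $Q'=e^FQ^n$ has mass at most one and does not depend on $\mathbf x$.

We now estimate $F$ when $\mathbf x$ is sent. For large $\ell_*$, uniformly in $\mathbf x$,
$$\mathbb Ef(\mathbf v_j)\ge\mathbb Ef(\mathbf u_j+\sigma\mathbf Z)-1.\tag{20}$$
Indeed, consider a sequence of inputs with $\ell_j\to\infty$. Along a subsequence, either $\mathbf u_j$ converges or $\|\mathbf u_j\|\to\infty$. In the first case, the two expectations have the same limit by Lemma 3(b). In the second, $\|\mathbf v_j\|\to\infty$ in probability by (16), and both expectations tend to the limit of $f$ at infinity.

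Combining (16), (17), (19) and (20), and using $N\ge9$,
$$\mathbb EF_j\ge d'+3a_{j+1}-2a_j,\qquad d':=(1-\eta)d-1-\Gamma=d_N-O(\sqrt{\log N}).$$
Since $f$ is bounded, (16) and (19) also give $\operatorname{Var}F_j=O_N(1+a_j+a_{j+1})$.

The $F_j$ are independent given $\mathbf x$. Let $S$ be the sum of $a_0,\dots,a_J$ over both ends, and take $\ell_*$ so large that $3/(c\sqrt{\ell_*})\le\lambda/2$. Summing over the epochs yields
$$\mathbb EF\ge2Jd'+S-6-\lambda s/2,\qquad\operatorname{Var}F=O_N(J+S).\tag{21}$$

### F. Evaluating The Converse Bound

Consider a code of size $M$ with decoding regions $\mathcal D_m$. As in the standard information-spectrum converse [2], [3], for every $t$,
$$\Pr\big(\imath-F\le t\mid\mathbf x(m)\big)\le W^n(\mathcal D_m^c|\mathbf x(m))+e^tQ'(\mathcal D_m).$$
Take $t=\log M-\frac12\log n$ and average over $m$. Some codeword then satisfies $\Pr(\imath-F\le t)\le\varepsilon+n^{-1/2}$.

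The function $F$ ignores the middle half of the output, so Lemma 4 gives $t<t_+$ for this codeword. By (21),
$$\log M\le A_n-2Jd'+\Big[O\big(s/\sqrt n\big)-\lambda s/2\Big]+\Big[O_N\big(\sqrt{J+S}\big)-S\Big]+O(1).$$
The first bracket is nonpositive for large $n$. The second is at most $O_N(1+\sqrt J)$, whatever the value of $S$. With (18), this proves the upper bound in (11).

### G. Achievability: Random Codebook Generation

Choose a bounded $\mathbf U\in\mathcal U_N(0)$ with $D(\mathbf U+\sigma\mathbf Z)\le d_N+1$. Let $r=\lceil\log_2\log N\rceil$, and define
$$\mathbf U^\circ=\big(\underbrace{1,\dots,1}_{r},\ U_1+N^{-1/2},\dots,U_N+N^{-1/2}\big).$$
By (12) and (14),
$$D(\mathbf U^\circ+\sigma\mathbf Z)\le d_N+O(\sqrt{\log N}).\tag{22}$$

Now put $\ell_0=\max\{\ell_*,\lfloor b^2/c^2\rfloor\}$, $\ell_j=N^j\ell_0$ and $k_0=\lceil c\sqrt{\ell_*}/P\rceil$. We first draw a random *profile*, which assigns an energy to every block.

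- **Left end.** The first $k_0$ symbols are zero. They are followed by epochs $j=0,\dots,J-1$. Epoch $j$ has $r$ *ramp blocks* of lengths $\ell_j,4\ell_j,\dots,4^{r-1}\ell_j$, and then $N$ blocks of length $\ell_j$. The values of $u$ on these blocks form an independent copy of $\mathbf U^\circ$. We take $J$ maximal subject to the left end having length at most $n/4$, so (18) holds again.
- **Right end.** This is an independent mirror image with the signs of $u$ reversed. Its last $k_0$ symbols equal $\sqrt{2P}$.
- **Middle.** A block $\mathcal A$ of length $\lceil n/4\rceil$ has $u=0$. The remaining block $\mathcal B$ receives the energy that makes $\|\mathbf x\|^2=nP$.

Since $e_0=e_n=b$, the reserve can be followed inward from either end. On entering epoch $0$ it is $b+k_0P\ge c\sqrt{\ell_0}$. Suppose it is at least $c\sqrt{\ell_j}$ on entering epoch $j$. It is then at least $c\sqrt\ell$ at both ends of each ramp block of length $\ell$. It is at least $2^rc\sqrt{\ell_j}\ge c\sqrt{\ell_j}\log N$ at both ends of each of the other $N$ blocks. On leaving the epoch it is at least $c\sqrt{N\ell_j}=c\sqrt{\ell_{j+1}}$, which continues the induction.

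Maximality of $J$ implies that $\ell_J$ is at least a constant multiple of $n$, and $\mathbf U^\circ$ is bounded. So the reserves at the ends of $\mathcal A$ and $\mathcal B$ lie between two positive multiples of $\sqrt n$, with constants depending on $N$ and $P$. In particular $|u|=O_N(1)$ on $\mathcal B$. All block energies are positive when $\ell_*$ and $n$ are large.

Given the profile, draw the blocks independently and uniformly from their spheres. Call the resulting law $\tilde P_{\mathbf X}$. Inside a block $(X_1,\dots,X_\ell)$ of energy $E$, the reserve is the linear interpolation of its end values minus
$$\Delta_k=\sum_{i\le k}X_i^2-\frac k\ell E.$$
Represent the block as $\sqrt E\,\mathbf Z/\|\mathbf Z\|$. By Donsker's theorem, $\Delta/(c\sqrt\ell)$ converges to $\rho$ times a Brownian bridge [17]. Hence, for $t>0$ and uniformly over bounded $u$,
$$\Pr\big(\max_k\Delta_k\le tc\sqrt\ell\big)\to1-e^{-2t^2/\rho^2}.$$

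For large $\ell_*$, the reserve therefore stays nonnegative on each ramp block with probability at least $\frac12$. It stays nonnegative on all $N$ other blocks of an epoch with probability at least $\frac12$. On $\mathcal A$ and $\mathcal B$ it does so with probability bounded away from zero. So, for every profile, (4) holds with probability at least $1/\Lambda$, where
$$\log\Lambda=2J(r+1)\log2+O_N(1).\tag{23}$$

The random coding distribution $P_{\mathbf X}$ draws the profile first, and then draws the blocks conditioned on (4). The law of the profile is unchanged, and $P_{\mathbf X}\le\Lambda\tilde P_{\mathbf X}$.

### H. Evaluating The RCU Bound

We use the following result of Tan and Tomamichel. It combines the estimates of [4, Secs. IV-D and IV-F] with the output density ratio bound quoted in [4, Sec. IV-G].

**Lemma 6 ([4]).** *Let $\bar{\mathbf X}$ be uniform on the sphere of radius $\sqrt{\ell P}$ in $\mathbb R^\ell$, and let $\mathcal F=\{\mathbf y:|\,\|\mathbf y\|^2/\ell-1-P|\le\ell^{-1/3}\}$. There is $G=G(P)$ such that, for all large $\ell$, all $\mathbf y\in\mathcal F$ and all $t$,*
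$$\Pr\big(\imath(\bar{\mathbf X};\mathbf y)\ge t\big)\le Ge^{-t}/\sqrt\ell.$$
*For any input on this sphere, $\Pr(\mathbf Y\notin\mathcal F)$ decays faster than every power of $\ell$.*

Under $\tilde P_{\mathbf X}$, block $\mathcal A$ is uniform on such a sphere and independent of the rest. Let $\bar{\mathbf X}\sim P_{\mathbf X}$ and $\mathbf y_{\mathcal A}\in\mathcal F$. Passing to $\tilde P_{\mathbf X}$ and conditioning on the coordinates outside $\mathcal A$,
$$\Pr\big(\imath(\bar{\mathbf X};\mathbf y)\ge t\big)\le\frac{2G\Lambda e^{-t}}{\sqrt n}\,\tilde{\mathbb E}\,e^{\imath(\bar{\mathbf X}_{\mathcal A^c};\mathbf y_{\mathcal A^c})}\le\frac{2G\Lambda}{\sqrt n}\,e^{-t+L(\mathbf y)}.\tag{24}$$
The last step uses Lemma 3(a), with $L$ defined as the sum of the following terms:

- the information density of the $2k_0$ fixed symbols;
- the envelope $H_{|\mathcal B|}(v(\mathbf y_{\mathcal B}))$, with $R$ a bound on $|u|$ over all profiles;
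- for each of the $2J$ epochs, $L_j=\log\big(1+\mathbb E\prod p_{\ell,u}(v)/q_\ell(v)\big)$, where the product runs over the blocks of the epoch and the expectation is over its profile.

Now let $\mathbf Y$ be the output for $\mathbf X\sim P_{\mathbf X}$. The joint law of its block energies depends only on the law of the profile, so it is unaffected by the conditioning on (4). In particular, the $L_j$ are independent. Each is nonnegative and at most the sum of the envelopes of its blocks. By Lemma 3(c), its second moment is $O_N(1)$.

Let $\mathbf V=\mathbf U^\circ+\sigma\mathbf Z$, and let $\psi$ be its density relative to the standard Gaussian law. By Lemma 3(b), $L_j$ converges in law to $\log(1+\psi(\mathbf V))$ as $\ell_j\to\infty$. The means converge too, by the second-moment bound. Jensen's inequality gives
$$\mathbb E\log(1+\psi(\mathbf V))=D(\mathbf V)+\mathbb E\log\big(1+1/\psi(\mathbf V)\big)\le D(\mathbf V)+\log2.$$
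For large $\ell_*$, (22) now yields
$$\mathbb EL\le2J\big(d_N+O(\sqrt{\log N})\big)+O_N(1),\qquad\operatorname{Var}L=O_N(\log n).\tag{25}$$

The random-coding union (RCU) bound [3, Theorem 16] provides a code of size $M$ satisfying (4) whose average error probability is
$$\varepsilon'\le\mathbb E\min\big\{1,\ M\Pr\big(\imath(\bar{\mathbf X};\mathbf Y)\ge\imath(\mathbf X;\mathbf Y)\mid\mathbf X,\mathbf Y\big)\big\}.$$
Put $t=\log(2G\Lambda M/\sqrt n)$, and let $T$ be an independent exponential variable of mean one. By (24),
$$\varepsilon'\le\Pr(\mathbf Y_{\mathcal A}\notin\mathcal F)+\mathbb E\min\{1,e^{t+L-\imath}\}\le n^{-1/2}+\Pr(\imath-L-T\le t).$$

Apply Lemma 4 with $F=L+T$ and $s=0$, and choose the largest $M$ for which $t\le t_-$. Then $\varepsilon'\le\varepsilon$ and
$$\log M\ge A_n-\log\Lambda-\mathbb EL-O_N(\sqrt{\log n}).$$
With (18), (23) and (25), this is the lower bound in (11). Theorem 1 follows. ∎

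## Appendix A: Proof of Lemma 3

Part (a) holds because both output laws are rotation invariant, so their density ratio equals that of their energies.

For (b), the central limit theorem and (16) give convergence of the characteristic functions along any convergent sequence of values of $u$. The characteristic function of $\|\mathbf x+\mathbf Z\|^2$ has modulus at most $(1+4t^2)^{-\ell/4}$. For $\ell\ge4$, that of $v$ is therefore bounded by $(1+t^2/c^2)^{-1}$, and the same bound holds under $Q^\ell$. Fourier inversion and dominated convergence prove (b).

For (c), put $z=\|\mathbf y\|^2/(\ell(1+P))$, so that $v=(1-z)\sqrt{\ell/2}$. The gamma density, Stirling's formula and the inequality $z-1-\log z\le(z-1)^2/z$ give
$$-\log q_\ell(v)=\frac\ell2(z-1-\log z)+\log z+O(1)\le\frac{v^2}z+z+O(1).$$
By (b), $p_{\ell,u}$ is uniformly bounded, so $H_\ell(v)\le v^2/z+z+O(1)$. For $|u(\mathbf x)|\le R$, the variables $v$ and $z$ have bounded eighth moments. The variable $1/z$ has bounded fourth moment for $\ell\ge10$, because $\|\mathbf x+\mathbf Z\|^2$ dominates a $\chi^2_{\ell-1}$ variable. The Cauchy–Schwarz inequality completes the proof. ∎

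## Appendix B: Proof of Theorem 2

### A. Monotonicity And Continuity

The bound $\kappa\le\rho^2$ follows from (14). Let $P'<P$, with parameters $\rho'<\rho$ and $\sigma'>\sigma$. Applying (13) to $\mathbf U+\sigma\mathbf Z$ and an independent standard Gaussian vector, with $\theta=(\rho'/\rho)^2$, gives
$$\kappa(P')\le(\rho'/\rho)^2\kappa(P).$$
Now apply (13) to $\mathbf U+\sigma'\mathbf Z$ and the vector $\mathbf G$ of (14), with $\theta=(\sigma/\sigma')^2$. Since $\mathcal U_N(0)$ is a convex cone,
$$\sqrt{\kappa(P)}\le\sqrt{\kappa(P')}+\sqrt{1-(\sigma/\sigma')^2}.$$
So $\kappa$ is continuous, and it is strictly increasing once we know it is positive. Its range will follow from (9) and (10).

### B. Lower Bounds

The next lemma is a discrete-time version of the Donsker–Varadhan argument [18] for the Ornstein–Uhlenbeck process.

**Lemma 7.** *Let $g:\mathbb R\to\mathbb R$ be smooth with $g,g',g''$ bounded, and put $w(x)=xg(x)-g'(x)-g(x)^2$. Then $\kappa(P)\ge\inf_{a\ge0}\mathbb Ew(a+\sigma Z)$.*

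*Proof.* Take $\mathbf V=\mathbf U+\sigma\mathbf Z$ with $\mathbf U\in\mathcal U_N(0)$ and $D(\mathbf V)\le d_N+1$. We use the inequality
$$D(\mathbf V)\ge\mathbb E\Psi(\mathbf V)-\log\mathbb Ee^{\Psi(\mathbf Z)}.\tag{26}$$
Put $\xi_k=(V_1+\dots+V_k)/\sqrt k$. Taking $\Psi=\xi_k^2/4$ shows that $\mathbb E\xi_k^2=O(\log N)$.

Let $h$ be an antiderivative of $g$, and define $h_k(x)=\log\mathbb E\exp h\big((\sqrt k\,x+Z)/\sqrt{k+1}\big)$. Taylor's theorem gives
$$h(x)-h_k(x)=\frac{w(x)}{2k}+O\big((1+x^2)k^{-3/2}\big),$$
with a constant depending on $g$.

Let $m=\lceil\log N\rceil$ and $\Psi=\sum_{k=m}^{N-1}[h(\xi_{k+1})-h_k(\xi_k)]$. Under the standard Gaussian law, $e^\Psi$ has mean one, by successive conditioning. So (26) gives
$$d_N+1\ge\mathbb E[h(\xi_N)-h(\xi_m)]+\sum_{k=m}^{N-1}\mathbb E(h-h_k)(\xi_k)=\sum_{k=m}^{N-1}\frac{\mathbb Ew(\xi_k)}{2k}+O(\sqrt{\log N}).$$
Each $\xi_k$ is a nonnegative variable plus an independent $\mathcal N(0,\sigma^2)$ variable. Divide by $\frac12\log N$ and let $N\to\infty$. ∎

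*All SNRs.* Take $g=\alpha g_0$, where $\alpha>0$ and $g_0(x)=\pi/2-\arctan x$. Gaussian integration by parts gives
$$\mathbb Ew(a+\sigma Z)=\mathbb E\big[\alpha(ag_0-\rho^2g_0')-\alpha^2g_0^2\big](a+\sigma Z).$$
Both $ag_0$ and $-g_0'$ are nonnegative. On $\{|Z|\le1\}$, we have $-g_0'\ge\frac15$ if $a\le1$, and $ag_0\ge\frac15$ if $a\ge1$. Hence $\mathbb Ew\ge\alpha\rho^2/10-\alpha^2\pi^2$. The choice $\alpha=\rho^2/(20\pi^2)$ proves the lower bound in (9).

*High SNR.* Fix a smooth nondecreasing $\omega$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a constant $L\ge3$, put
$$g_1(y)=\frac{\omega(y+L)}{y+L+1+\omega(y)}\quad(y\ge-L),\qquad g_1(y)=0\quad(y<-L).$$
Take $g(x)=(1-\sigma)\sigma^{-1}g_1(x/\sigma)$. Then
$$\frac{w(\sigma y)}{1-\sigma}=\Big(yg_1+\frac{g_1^2}\sigma\Big)+\frac{-g_1'-g_1^2}{\sigma^2}.$$

For $y\ge1-L$, the first term is at least $1-(L+2)g_1+g_1^2/\sigma\ge1-(L+2)^2\sigma/4$. In the same range, $-g_1'-g_1^2=\omega'g_1^2\ge\omega'/(L+3)^2$. For $y<1-L$, the first term is at least $-L$, and $-g_1'-g_1^2\ge-C_0$ with $C_0$ depending only on $\omega$. Therefore
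$$\frac{w(\sigma y)}{1-\sigma}\ge1-\frac{(L+2)^2\sigma}4+\frac1{\sigma^2}\Big[\frac{\omega'(y)}{(L+3)^2}-(C_0+L+1)\mathbf 1\{y<1-L\}\Big].$$

For $a\ge0$, we have $\mathbb E\omega'(a+Z)\ge\phi(a+1)$ and $\Pr(a+Z<1-L)\le\phi(a+1)e^{-(L-2)^2/2}$. If $L$ is a large absolute constant, the bracket thus has nonnegative mean at $y=a+Z$ for every $a\ge0$. Lemma 7 gives $\kappa\ge1-O(\sigma)$.

### C. The Upper Bound At High SNR

Assume $\rho\ge\frac12$. Under a measure $\mathbb P_0$, let $B,Z$ be independent standard Brownian motions on $[0,N]$. Put $V=\rho B+\sigma Z$ and $Z'=\sigma B-\rho Z$. These are independent Brownian motions, and $B=\rho V+\sigma Z'$.

Let $\mathcal E$ be the event that $1+B>0$ on $[0,N]$, and set $d\mathbb P=(1+B_N)\mathbf 1_{\mathcal E}\,d\mathbb P_0$. Under $\mathbb P$, the process $R=1+B$ is a three-dimensional Bessel process independent of $Z$ [17]. The unit-time increments of $\rho B$ lie in $\mathcal U_N(1)$. Data processing and the Cauchy–Schwarz inequality give
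$$d_N(1)\le\mathbb E\log\mathbb E_0[(1+B_N)\mathbf 1_{\mathcal E}\mid V]\le\tfrac12\mathbb E\log\big((1+\rho V_N)^2+\sigma^2N\big)+\tfrac12\mathbb E\log\mathbb P_0(\mathcal E\mid V).\tag{27}$$
By Jensen's inequality, the first term on the right is at most $\frac12\log N+O(1)$.

Consider the intervals $I_j=[t_j,2t_j]\subset[1,N]$, where $t_j=200^j$. Call $j$ *bad* if $1+\rho V_{\tau_j}\le0$ for some $\tau_j\in I_j$. Given $V$, the event $\mathcal E$ forces $Z'_{\tau_j}>0$ for every bad $j$.

The variables $Z'_{\tau_j}/\sqrt{\tau_j}$ have pairwise correlations at most $10^{-|j-k|}$, so their covariance matrix has spectrum in $[\frac79,\frac{11}9]$. If there are $m$ bad indices, bounding their joint density gives
$$\mathbb P_0(\mathcal E\mid V)\le(11/7)^{m/2}2^{-m}\le(2/3)^m.\tag{28}$$

It remains to bound the $\mathbb P$-probability that $j$ is bad. With probability bounded below by an absolute constant, $R_{t_j}=x$ lies in $[\sqrt{t_j},3\sqrt{t_j}]$. From there, $R$ hits $a=\sigma\sqrt{t_j}$ within $I_j$ with probability
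$$\frac ax\cdot2\Phi\Big(-\frac{x-a}{\sqrt{t_j}}\Big)\ge\frac{2\sigma}3\Phi(-3),$$
by optional stopping and the reflection principle. At the hitting time $\tau$, independence gives $Z_\tau\le-4\sqrt\tau$ with probability $\Phi(-4)$. In that case $1+\rho V_\tau=\sigma^2+\rho^2a+\rho\sigma Z_\tau\le0$.

So each $j$ is bad with probability at least an absolute constant times $\sigma$. By (15), (27) and (28), $\kappa\le1-c_1\sigma$ for an absolute $c_1>0$. Since $\sigma\sim\sqrt{2/P}$, the second part of (10) follows.

### D. The Upper Bound At Low SNR

Assume $\rho\le\frac14$; all constants in this part are absolute. We first construct scalar variables $\xi_j\ge-m_j$ for $j\ge0$.

If $2^j\le\rho^{-2}$, put $t=2^{-j/2}$ and $m_j=\rho^2/t\le t$. Let $\xi_j\in\{-m_j,t\}$ have mean zero, and hence variance $\rho^2$. The Hermite expansion of the $\chi^2$-divergence gives
$$D(\xi_j+\sigma Z)\le\sum_{k\ge1}\frac{|\mathbb E(\xi_j+\mathrm i\rho Z)^k|^2}{k!}.$$
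The terms $k=1,2$ vanish. For $k\ge3$, use $\mathbb E|\xi_j|^k\le\rho^2t$ and $\mathbb E|Z|^k\le\sqrt{k!}$. The sum is then at most
$$2\sum_{k\ge3}4^k\big(\rho^4t^2/k!+\rho^{2k}\big)=O(\rho^42^{-j}).$$

If $2^j>\rho^{-2}$, put $m_j=3\rho\sqrt j$, and let $\xi_j$ be an $\mathcal N(0,\rho^2)$ variable conditioned to be at least $-m_j$. By data processing, $D(\xi_j+\sigma Z)\le-\log\Phi(3\sqrt j)\le8^{-j}$. The two cases together give
$$\sum_j2^jD(\xi_j+\sigma Z)=O\big(\rho^4\log\tfrac1\rho\big),\qquad\mu:=\sum_jm_j2^{-j/2}=O\big(\rho^2\log\tfrac1\rho\big).\tag{29}$$

Let $N$ be a power of two, and set $U_1=\mu$. On each interval $\{2^i+1,\dots,2^{i+1}\}$, specify $\mathbf U$ in the orthonormal Haar basis. The constant vector has coefficient $\mu$. The $2^j$ wavelets of level $j$, for $0\le j<i$, have independent coefficients distributed as $\xi_j$.

The partial sums of the level-$j$ wavelets are disjoint nonnegative tents of height $2^{(i-j)/2}/2$. So the wavelets lower the partial sums of $\mathbf U$ on this interval by at most $\mu2^{i/2}/2$. On entering the interval, the partial sum is at least $\mu2^{(i-1)/2}$. Hence $\mathbf U\in\mathcal U_N(0)$.

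Relative entropy is additive over the independent Haar coordinates, and $D(\mu+\sigma Z)=\mu^2/2+O(\rho^4)$. By (29), each interval contributes $O(\rho^4\log^2(1/\rho))$. There are $\log_2N$ intervals, which proves the first part of (10). ∎
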